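# APPROACHABILITY IN A TWO-PERSON GAME WITH NONCOMPACT PAYOFFS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $\mathscr E$ be a real separable Banach space, and let $C\ne\{0\}$ be a closed, bounded, convex, symmetric subset of $\mathscr E$, with gauge $|y|_C=\inf\{t>0:y\in tC\}$. We consider a matrix $M$ with finitely or countably many rows and columns. Its entries $M(i,j)$ are probability distributions on $\mathscr E$ whose means $\bar M(i,j)$ lie in $C$, and

$$\int_0^\infty \sup_{i,j}M(i,j)\{y:|y|_C>t\}\,dt<\infty. \tag{1.1}$$

Write $P$ and $Q$ for the sets of probability vectors on the rows and on the columns. At stage $n$ players I and II simultaneously choose moves $p_n\in P$ and $q_n\in Q$. A row $i$ and a column $j$ are drawn from these, a payoff $Y_n$ is drawn from $M(i,j)$, and $(p_n,q_n,Y_n)$ is made public. Strategies $f$ for I and $g$ for II are Borel functions of the past.

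Let $\bar Y_n=\sum_1^nY_m/n$, and let $\delta$ denote distance. A nonempty set $S\subset\mathscr E$ is *approachable* if some $f$ gives $\delta(\bar Y_n,S)\to0$ a.s. against every $g$. This is the definition of Hou [5]. The set is *uniformly approachable* if, as in Blackwell [3], some $f$ gives

$$\lim_{N\to\infty}\ \sup_g\ \operatorname{Prob}\{\sup_{n\ge N}\delta(\bar Y_n,S)>\varepsilon\}=0\qquad\text{for every }\varepsilon>0 .$$

Our purpose is to characterize these sets, convex or not, when $C$ need not be compact. Let $\epsilon_1,\epsilon_2,\dots$ be independent fair signs, and put

$$a_n=\sup E\Big\|\sum_{k=1}^n\epsilon_kd_k(\epsilon_1,\dots,\epsilon_{k-1})\Big\|,\qquad \rho_n=a_n/n, \tag{1.2}$$

where the supremum is over all $C$-valued functions $d_k$. In place of compactness we use the condition

$$\rho_n\to0. \tag{1.3}$$

It holds for every $C$ in a Hilbert space, where $\rho_n\le a_1n^{-1/2}$, and for every $C$ in a superreflexive space (Pisier [9]). It also holds for every compact $C$, as one sees by replacing the $d_k$ with points of a finite net.

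Section 2 contains a smoothing lemma and a strong law (Theorem 1). Section 3 defines B-sets, a form of Blackwell's separation condition that needs no nearest points, and treats the game of mean payoffs (Theorems 2 and 3). Section 4 passes to random payoffs (Theorem 4). Under (1.1) and (1.3) we obtain necessary and sufficient conditions for three properties:

- $S$ is approachable if and only if a *tree* of B-sets converges to $S$.
- $S$ is uniformly approachable if and only if a *slowly moving sequence* of B-sets converges to $S$.
- Every $\varepsilon$-neighborhood of $S$ is approachable if and only if every $\varepsilon$-neighborhood of $S$ contains a B-set.

For compact $C$ all three reduce to the familiar condition that the closure $\bar S$ contain a B-set.

Blackwell [3] proved that B-sets are approachable. Hou [5, Theorem 3] gave a necessary and sufficient condition for finite matrices in Euclidean space with moments of some order $\alpha>1$. Spinat [12] found the result again, in the form that a closed set is approachable if and only if it contains a B-set. It was related to discriminating domains in [2], extended to arbitrary bounded Euclidean payoff functions by Telgarsky [13], and carried to a compact space of measures by Perchet and Quincampoix [8]. In all of these the averages range over a compact set. In infinite dimensions, Lehrer [6] extended Blackwell's sufficient condition to spaces of random variables. Rakhlin, Sridharan and Tewari [10] treated convex targets in Banach spaces, and showed that martingale averages such as (1.2) govern both the validity of Blackwell's theorem and its rate. We know of no earlier characterization for nonconvex targets without compactness.

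The examples of Section 5 show that our hypotheses are the right ones (Theorem 5). For every noncompact $C$ satisfying (1.3), there is a game in which the three properties differ from one another and from the Hou–Spinat condition. For every $C$ violating (1.3), our criteria fail in some game.

**2. The strong law of large numbers.** The sequence $a_n$ is nondecreasing and subadditive, and $a_1=\sup_{y\in C}\|y\|$. In particular $\rho_n$ converges.

LEMMA 1. *For every $j\ge0$, $\sum_{i=0}^ja_{2^i}\le6a_{2^j}$.*

PROOF. We use a standard blocking argument. Divide $kn$ signs into $n$ blocks of length $k$. Let $T_l$ be the sum of block $l$, and let $\sigma_l$ be the sign of $T_l$, or the first sign of the block if $T_l=0$. The $\sigma_l$ are independent fair signs, independent of the $|T_l|$. Use the vector $d_l(\sigma_1,\dots,\sigma_{l-1})$ throughout block $l$ and condition on the $\sigma_l$. Jensen's inequality gives $a_{kn}\ge a_nE|T_1|$.

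Since $ET_1^2=k$ and $ET_1^4\le3k^2$, Hölder's inequality gives $E|T_1|\ge(k/3)^{1/2}$. Thus $a_{2^i}\le\sqrt3\,2^{-(j-i)/2}a_{2^j}$, and $\sqrt3/(1-2^{-1/2})<6$. □

For a convex function $\varphi$ and $\eta\ge0$, write $\xi\in\partial_\eta\varphi(x)$ if $\xi\in\mathscr E^*$ and $\varphi(z)\ge\varphi(x)+\langle\xi,z-x\rangle-\eta$ for all $z$. If $\varphi$ is 1-Lipschitz, this set is nonempty and its members have norm at most 1. We write $\partial$ for $\partial_0$.

The next construction follows the idea of Pisier's renorming [9], which takes a supremum over martingales.

LEMMA 2. *Let $\varphi$ be convex and 1-Lipschitz on $\mathscr E$, let $N\ge1$ be an integer, and let $\lambda>0$. There is a convex 1-Lipschitz function $\psi$ such that $\varphi\le\psi\le\varphi+\lambda a_N$ and*

$$\psi(z+w)\le\psi(z)+\langle\xi,w\rangle+2\rho_N|w|_C+\eta \tag{2.1}$$

*whenever $|w|_C\le\lambda$ and $\xi\in\partial_\eta\psi(z)$.*

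We call $\psi$ the $(N,\lambda)$-*smoothing* of $\varphi$.

PROOF. Let $\varphi_0=\varphi$ and $\varphi_k(z)=\sup E\varphi(z+\lambda\sum_1^k\epsilon_ld_l)$, with the $d_l$ as in (1.2). Each $\varphi_k$ is convex and 1-Lipschitz, and $\varphi\le\varphi_k\le\varphi+\lambda a_N$ for $k\le N$. Taking $d_1=d\in C$ shows that

$$\varphi_k(z+\lambda d)+\varphi_k(z-\lambda d)\le2\varphi_{k+1}(z).$$

Put $\psi=N^{-1}\sum_{k=0}^{N-1}\varphi_k$. The function $t\mapsto\psi(z+td)+\psi(z-td)-2\psi(z)$ is convex and vanishes at $0$. At $t=\lambda$ it is at most $2(\varphi_N(z)-\varphi_0(z))/N\le2\lambda\rho_N$. Hence it is at most $2t\rho_N$ on $[0,\lambda]$. Write $w=td$ with $t=|w|_C$, and use $\psi(z-w)\ge\psi(z)-\langle\xi,w\rangle-\eta$. □

Let $\omega(p,q)=\sum_{i,j}p(i)\bar M(i,j)q(j)\in C$, let $\omega_n=\omega(p_n,q_n)$, and let $\bar\omega_n=\sum_1^n\omega_m/n$.

THEOREM 1. *Under (1.1) and (1.3), for every $\varepsilon>0$,*

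$$\lim_{m\to\infty}\ \sup_{f,g}\ \operatorname{Prob}\{\sup_{n\ge m}\|\bar Y_n-\bar\omega_n\|>\varepsilon\}=0 .$$

*If every $M(i,j)$ is concentrated on $C$, then also $E\|\bar Y_n-\bar\omega_n\|\le6\rho_n$.*

PROOF. Let $E_{n-1}$ denote expectation given the first $n-1$ stages, and let $X_n=Y_n-\omega_n$, so that $E_{n-1}X_n=0$. By (1.1) the conditional probability of $|X_n|_C>t$ is at most $G(t)$, where $G$ is a nonincreasing integrable function independent of $n,f,g$. Hence

$$E_{n-1}\big(|X_n|_C;\ |X_n|_C>\lambda\big)\le H(\lambda):=\lambda G(\lambda)+\int_\lambda^\infty G(t)\,dt,$$

and $H(\lambda)\to0$ as $\lambda\to\infty$.

Let $\psi$ be the $(N,\lambda)$-smoothing of the norm. For all $z,x$ and $\xi\in\partial\psi(z)$,

$$\psi(z+x)-\psi(z)\le\langle\xi,x\rangle+2\lambda\rho_N+2\|x\|1\{|x|_C>\lambda\}. \tag{2.2}$$

Put $Z_n=\sum_1^nX_k$ and $V_n=\psi(Z_n)-\psi(Z_{n-1})$. Then $|V_n|\le a_1|X_n|_C$ and

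$$E_{n-1}V_n\le\beta:=2\lambda\rho_N+2a_1H(\lambda).$$

With $V_n'=V_n1\{|X_n|_C\le n\}$ and $U_n=V_n'-E_{n-1}V_n'$, we obtain

$$\|Z_n\|\le n\beta+\psi(0)+a_1\sum_1^nH(k)+\sum_1^nU_k+\sum_1^n|V_k-V_k'|. \tag{2.3}$$

We have $EU_k^2\le b_k:=2a_1^2\int_0^ktG(t)\,dt$, and $\sum b_k/k^2<\infty$. The Hájek–Rényi inequality for martingales gives

$$\operatorname{Prob}\Big\{\sup_{n\ge m}\frac1n\Big|\sum_1^nU_k\Big|>\varepsilon\Big\}\le\frac1{\varepsilon^2}\sum_{k\ge1}\frac{b_k}{\max(k,m)^2}\to0 .$$

In the last sum of (2.3), the terms with $k>k_0$ all vanish outside an event of probability at most $\sum_{k>k_0}G(k)$. The other terms have total expectation at most $k_0a_1H(0)$. Thus every term on the right of (2.3) other than $n\beta$ is $o(n)$ in the required uniform sense. Finally, $\beta$ is made arbitrarily small by choosing first $\lambda$ and then $N$.

If $Y_n\in C$ always, take $\lambda=2$ and $N=n$. The last term of (2.2) vanishes, and $E\|Z_n\|\le2a_n+4n\rho_n=6a_n$. □

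**3. Necessary and sufficient conditions for approachability.** This section concerns the *mean game*, whose payoff is $\omega(p,q)$ itself. We assume (1.3) throughout. The sets $P,Q$ may here be any nonempty sets, and $\omega:P\times Q\to C$ any function.

A history is a finite sequence $h=(q_1,\dots,q_n)$. A strategy $f$ of I assigns a move $f(h)$ to every history, and so determines an average payoff $\bar\omega(h)$. A set $S$ is approachable in the mean game if some $f$ gives $\delta(\bar\omega_n,S)\to0$ on every play. It is uniformly approachable if the convergence can be made uniform over plays. Put

$$v(\xi)=\inf_{p\in P}\sup_{q\in Q}\langle\xi,\omega(p,q)\rangle\quad(\xi\in\mathscr E^*),\qquad \Delta(A,S)=\sup_{x\in A}\delta(x,S).$$

DEFINITION 1. A nonempty set $K\subset C$ is a *B-set* if, for every convex Lipschitz function $\varphi$ on $\mathscr E$ and every $\eta>0$, there are $x\in K$ and $\xi\in\mathscr E^*$ with

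$$\varphi(x)\le\inf_K\varphi+\eta,\qquad-\xi\in\partial_\eta\varphi(x),\qquad v(\xi)\le\langle\xi,x\rangle+\eta. \tag{3.1}$$

By homogeneity it is enough to test 1-Lipschitz functions. Part (iii) of the next lemma shows that the definition extends Blackwell's.

LEMMA 3. *Let $K\subset C$ be nonempty.*

(i) *If $K$ is convex, it is a B-set if and only if $v(\xi)\le\sup_{x\in K}\langle\xi,x\rangle$ for all $\xi$.*

(ii) *If $K$ is a limit of B-sets in Hausdorff distance, it is a B-set.*

(iii) *If $\mathscr E$ is a finite-dimensional Euclidean space and $K$ is closed, then $K$ is a B-set if and only if each $y\notin K$ has a nearest point $u\in K$ with $v(y-u)\le\langle y-u,u\rangle$.*

PROOF. (i) For necessity take $\varphi=-\xi$. Conversely, given $\varphi$, the Hahn–Banach theorem provides a continuous affine $\ell\le\varphi$ with $\ell\ge\inf_K\varphi$ on $K$. Let $-\xi$ be its linear part, and choose $x\in K$ with $\varphi(x)\le\inf_K\varphi+\eta$. Then $\ell(x)\ge\varphi(x)-\eta$, so $-\xi\in\partial_\eta\varphi(x)$. Also $\langle\xi,z-x\rangle=\ell(x)-\ell(z)\le\eta$ for $z\in K$. This gives (3.1).

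(ii) Let $\varphi$ be 1-Lipschitz. Take $x',\xi$ satisfying (3.1) for a B-set at Hausdorff distance less than $\eta$ from $K$, and take $x\in K$ within $\eta$ of $x'$. Since $\|\xi\|\le1$, the pair $x,\xi$ satisfies (3.1) for $K$ with $3\eta$ in place of $\eta$.

(iii) For necessity take $\varphi=\|y-\cdot\|$ and let $\eta\to0$. Along a subsequence, $x$ tends to a nearest point $u$ and $\xi$ tends to $(y-u)/\|y-u\|$. The inequality follows because $v$ is continuous and positively homogeneous.

Conversely, any nearest point $u$ to $y$ is the unique nearest point to $(y+u)/2$, so the inequality holds at all nearest points. Given $\varphi$ and $\eta$, mollification yields a smooth convex $\tilde\varphi$ within $\eta/2$ of $\varphi$, with Hessian bounded by some $L>0$. Let $x$ minimize $\tilde\varphi$ on $K$, and let $\xi=-\nabla\tilde\varphi(x)$. For $z\in K$,

$$0\le\tilde\varphi(z)-\tilde\varphi(x)\le-\langle\xi,z-x\rangle+L\|z-x\|^2/2 .$$

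So $x$ is a nearest point of $K$ to $x+\xi/L$. Hence $v(\xi)\le\langle\xi,x\rangle$, trivially so if $\xi=0$, and (3.1) holds. □

DEFINITION 2. A *B-tree* is a family of B-sets $K(t)$ indexed by finite sequences $t$, called nodes. The empty sequence is a node, and the successors of a node $t$ are the sequences $(t,x)$ with $x\in K(t)$. A *branch* is an infinite sequence $x_1,x_2,\dots$ all of whose initial segments are nodes. The tree *converges to* $S$ if, on every branch,

$$\delta(x_m,S)+\delta\big(x_m,K(x_1,\dots,x_m)\big)\to0. \tag{3.2}$$

The game enters these definitions only through the one-stage scalar values $v(\xi)$.

THEOREM 2. *Assume (1.3), and let $S\subset\mathscr E$ be nonempty. In the mean game:*

(a) *$S$ is approachable if and only if some B-tree converges to $S$.*

(b) *$S$ is uniformly approachable if and only if there are B-sets $K_m$ with*
$$\Delta(K_m,S)+\Delta(K_m,K_{m+1})\to0 .$$

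(c) *All the sets $S^\varepsilon=\{x:\delta(x,S)\le\varepsilon\}$, $\varepsilon>0$, are approachable if and only if there are B-sets $K_m$ with $\Delta(K_m,S)\to0$.*

The proofs of necessity in [5], [12] and [13] delete unusable points from $S$, and compactness ensures that something remains. Here nothing need remain, as Example 5.1 will show. We work in the opposite direction and enlarge the set of averages that a strategy can reach.

LEMMA 4. *Fix any strategy $f$ of I. Let $\mathscr H$ be a nonempty set of histories of length at least $N\ge1$ which contains all extensions of its members, and let $A=\{\bar\omega(h):h\in\mathscr H\}$. Then there is a B-set $K\supset A$ with $\Delta(K,A)\le11\rho_N$.*

PROOF. Let $\psi$ be the $(N,2/N)$-smoothing of the norm. Then $\|z\|\le\psi(z)\le\|z\|+2\rho_N$, and

$$\psi(z+tw)\le\psi(z)+t\langle\xi,w\rangle+4t\rho_N\qquad(w\in2C,\ 0\le t\le1/N,\ \xi\in\partial\psi(z)). \tag{3.3}$$

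Define

$$\Phi(y)=\inf_{x\in A}\psi(y-x),\qquad K=\{y\in C:\Phi(y)\le11\rho_N\}.$$

Clearly $A\subset K$ and $\Delta(K,A)\le11\rho_N$. We first show that for each $y\in K$ and each $n\ge N$ there is a move $p$ with

$$\frac{ny+\omega(p,q)}{n+1}\in K\qquad\text{for all }q\in Q. \tag{3.4}$$

Let $\eta=\rho_N/(n+1)$. There is a history $h\in\mathscr H$, of length $m$ say, such that $x=\bar\omega(h)$ satisfies

$$\psi(y-x)\le\Phi(y)+\eta,\qquad \psi(y-\bar\omega(h,q))\ge\psi(y-x)-\frac{\eta}{m+1}\quad\text{for all }q. \tag{3.5}$$

To find it, start from a history satisfying the first inequality. As long as some $q$ violates the second, append that $q$. The first inequality persists, and the process stops because $\psi\ge0$ and the harmonic series diverges.

Put $p=f(h)$ and $z=y-x$, and take $\xi\in\partial\psi(z)$. For $q\in Q$ let $w=\omega(p,q)-x\in2C$. Then $y-\bar\omega(h,q)=z-w/(m+1)$. Comparing (3.5) with (3.3), applied to $-w$, gives

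$$\langle\xi,w\rangle\le4\rho_N+\eta .$$

The point $y'$ displayed in (3.4) lies in $C$, and $y'-x=\frac n{n+1}(z+w/n)$. By convexity and (3.3),

$$\begin{aligned}(n+1)\psi(y'-x)&\le n\psi(z+w/n)+\psi(0)\\&\le n(11\rho_N+\eta)+(8\rho_N+\eta)+2\rho_N=11(n+1)\rho_N .\end{aligned}$$

This proves (3.4).

Now let $\varphi$ be convex and 1-Lipschitz, let $n\ge N$, and let $\tilde\varphi$ be the $(n,2/n)$-smoothing of $\varphi$. Choose $x\in K$ with $\tilde\varphi(x)\le\inf_K\tilde\varphi+\rho_n/(n+1)$, and choose $-\xi\in\partial\tilde\varphi(x)$. Take $p$ from (3.4) for $y=x$. For any $q$, with $w=\omega(p,q)-x$,

$$\tilde\varphi(x)-\frac{\rho_n}{n+1}\le\tilde\varphi\Big(x+\frac w{n+1}\Big)\le\tilde\varphi(x)+\frac{4\rho_n-\langle\xi,w\rangle}{n+1}.$$

Hence $v(\xi)\le\langle\xi,x\rangle+5\rho_n$. Since $\varphi\le\tilde\varphi\le\varphi+2\rho_n$, we also have $\varphi(x)\le\inf_K\varphi+3\rho_n$ and $-\xi\in\partial_{2\rho_n}\varphi(x)$. As $\rho_n\to0$, $K$ is a B-set. □

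PROOF OF NECESSITY IN THEOREM 2. We use the fact that $\|\bar\omega_{n+1}-\bar\omega_n\|\le2a_1/(n+1)\le2\rho_N$ for $n\ge N$.

(a) Let $f$ approach $S$. For a history $h$ of length $N\ge1$, let $K_h$ be the B-set that Lemma 4 gives for $h$ together with its extensions. We attach a history $h(t)$ to each node $t$ and set $K(t)=K_{h(t)}$.

To the root attach any history of length 1. Suppose that $h(t)$ has length $N$ and that $x\in K(t)$. Either $h(t)$ or one of its extensions has an average within $12\rho_N$ of $x$. Appending one more move gives a proper extension $h(t,x)$ of $h(t)$ with

$$\|x-\bar\omega(h(t,x))\|\le14\rho_N .$$

Along a branch, the histories $h_m=h(x_1,\dots,x_m)$ are initial segments of a single play, and their lengths tend to infinity. Hence $\delta(\bar\omega(h_m),S)\to0$ and $\|x_m-\bar\omega(h_m)\|\to0$. Since $\bar\omega(h_m)\in K(x_1,\dots,x_m)$, (3.2) follows.

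(b) Let $f$ approach $S$ uniformly. Apply Lemma 4 to all histories of length at least $m$, obtaining $A_m\subset K_m$. Then $\Delta(K_m,S)\le11\rho_m+\Delta(A_m,S)\to0$, and $\Delta(K_m,K_{m+1})\le11\rho_m+\Delta(A_m,A_{m+1})\le13\rho_m$.

(c) By the part of (a) just proved, some B-tree converges to $S^\varepsilon$. Build a branch by choosing at each node $t$ a point $x\in K(t)$ with $\delta(x,S^\varepsilon)\ge\frac12\Delta(K(t),S^\varepsilon)$. By (3.2), some node on this branch has $\Delta(K(t),S)\le2\varepsilon$. □

For sufficiency we need to approach a B-set from an arbitrary position. We use Blackwell's strategy with a potential in place of the Euclidean distance, a device used for convex targets by Hart and Mas-Colell [4].

THEOREM 3. *Let $K$ be a B-set. After any $\tau\ge1$ stages of the mean game, I can continue so that, on every play,*

$$\delta(\bar\omega_n,K)\le\frac\tau n\,\delta(\bar\omega_\tau,K)+42\rho_n\qquad\text{for all }n\ge\tau. \tag{3.6}$$

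*In particular, he can ensure $\delta(\bar\omega_n,K)\le44\rho_n$ for all $n\ge1$.*

PROOF. Put $s_n=n\bar\omega_n$ and $D_n=n\delta(\bar\omega_n,K)$. Let $N$ be a power of 2, and let $\psi$ be the $(N,2)$-smoothing of the norm. For $N\le n\le2N$ put $\Phi_n=\inf_{x\in K}\psi(s_n-nx)$, so that

$$D_n\le\Phi_n\le D_n+2a_N .$$

After stage $n$, where $\max(\tau,N)\le n<2N$, player I applies Definition 1 to $\varphi(x)=\psi(s_n-nx)/n$ with $\eta=\rho_N/(2n+2)$. He obtains $x$ and $\xi$. With $z=s_n-nx$, the first two conditions of (3.1) become $\psi(z)\le\Phi_n+n\eta$ and $\xi\in\partial_{n\eta}\psi(z)$. By the third he has a move $p$ with $\langle\xi,\omega(p,q)-x\rangle\le2\eta$ for all $q$, and he plays it. By (2.1),

$$\Phi_{n+1}\le\psi(z+\omega_{n+1}-x)\le\psi(z)+2\eta+4\rho_N+n\eta\le\Phi_n+5\rho_N .$$

Therefore $D_{n'}\le D_n+7a_N$ whenever $\max(\tau,N)\le n\le n'\le2N$. Summing over the powers of 2 and using Lemma 1, we get $D_n\le D_\tau+42a_n$. The last assertion follows from $D_1\le2a_1\le2a_n$. □

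PROOF OF SUFFICIENCY IN THEOREM 2. Part (c) is immediate from Theorem 3.

(b) From time $2^m$ to time $2^{m+1}$ player I uses Theorem 3 for $K_m$. The numbers $r_m=\delta(\bar\omega_{2^m},K_m)$ are at most $2a_1$ and satisfy

$$r_{m+1}\le\tfrac12r_m+42\rho_{2^{m+1}}+\Delta(K_m,K_{m+1}).$$

So $r_m\to0$ uniformly over plays. For $2^m\le n\le2^{m+1}$ we have $\delta(\bar\omega_n,S)\le r_m+42\rho_n+\Delta(K_m,S)$, which proves (b).

(a) Player I will descend the tree. The errors in (3.2) need not be summable, so he takes a step only when its error exceeds the error he already has. This prevents the errors from accumulating.

He keeps a current node $t$ and follows the strategy of Theorem 3 for $K(t)$, started when he arrived at $t$. He is at the root at time 1. After each stage $n\ge2$ he chooses $x\in K(t)$ with

$$r_n:=\|\bar\omega_n-x\|\le\delta(\bar\omega_n,K(t))+1/n,$$

and computes

$$c_n=\delta(x,S)+\delta(x,K(t,x)).$$

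If $c_n>r_n$ he moves to the node $(t,x)$, and we call $n$ a switching time. Otherwise he stays at $t$. In either case

$$\delta(\bar\omega_n,S)\le r_n+c_n. \tag{3.7}$$

At a switching time $\tau$, the distance from $\bar\omega_\tau$ to the new B-set is at most $r_\tau+c_\tau\le2c_\tau$. The bound $2c_\tau$ also holds at $\tau=1$ if we count 1 as a switching time with $c_1=a_1$. Let $\tau(n)$ be the last switching time before $n$. By (3.6),

$$r_n\le2\,\frac{\tau(n)}n\,c_{\tau(n)}+42\rho_n+\frac1n. \tag{3.8}$$

Fix a play. If it has finitely many switching times, (3.8) gives $r_n\to0$. If it has infinitely many, the nodes visited form a branch. Then $c_\tau\to0$ along the switching times by (3.2), and (3.8) again gives $r_n\to0$. At all other times $c_n\le r_n$. Thus $c_n\to0$ in both cases, and (3.7) completes the proof. □

For compact $C$ we recover the Hou–Spinat theorem, with a stronger form of its necessity.

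COROLLARY 1. *Let $C$ be compact. In the mean game:*

(i) *Each of the three properties in Theorem 2 holds if and only if $\bar S$ contains a B-set.*

(ii) *Every strategy of I admits a play on which the set $\Lambda$ of limit points of $(\bar\omega_n)$ is a B-set.*

(iii) *Let $\mathscr F$ be a family of closed sets which contains all nonempty closed subsets of its members. Player I can ensure $\Lambda\in\mathscr F$ if and only if some member of $\mathscr F$ is a B-set.*

PROOF. (i) A B-set in $\bar S$ gives all three properties by Theorem 3. Each property implies that in (c), which yields B-sets with $\Delta(K_m,S)\to0$. A subsequence of their closures converges in Hausdorff distance. The limit lies in $\bar S$ and is a B-set by Lemma 3(ii).

(ii) Let $U_1,U_2,\dots$ list a countable base of $C$, each member occurring infinitely often. Start with a history $h_0$ of length 1. Let $h_m$ be a proper extension of $h_{m-1}$, chosen with $\bar\omega(h_m)\in U_m$ whenever this is possible. These histories define a play. Let $A_m$ be the set of averages at $h_m$ and its extensions. Clearly $\Lambda\subset\bigcap_m\bar A_m$.

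If $x\in\bigcap_m\bar A_m$ and $x\in U_l$, then $U_l$ meets $A_l$, so the choice $\bar\omega(h_l)\in U_l$ was possible. Hence $x\in\Lambda$. The decreasing compact sets $\bar A_m$ therefore converge to $\Lambda$ in Hausdorff distance. Lemmas 4 and 3(ii) show that $\Lambda$ is a B-set.

(iii) This follows from (ii) and Theorem 3. □

**4. Approachability for games with random payoffs.** We return to the matrix $M$ of Section 1.

THEOREM 4. *Assume (1.1) and (1.3). A set is approachable (uniformly approachable) in $M$ if and only if it is so in the mean game. Hence Theorem 2 and Corollary 1(i) hold in $M$. If every $M(i,j)$ is concentrated on $C$, then for every B-set $K$ some strategy of I gives*

$$E\,\delta(\bar Y_n,K)\le51\rho_n\qquad\text{for all }n\text{ and }g. \tag{4.1}$$

PROOF. Choose countable sets $P_0\subset P$ and $Q_0\subset Q$, dense for the $\ell^1$ distance. Fix Borel rules that round each move at stage $n$ into these sets with error at most $2^{-n-1}$, and that leave points of $P_0$ and $Q_0$ fixed. Rounding any of the moves changes $\bar\omega_n$ by at most $a_1/n\le\rho_n$.

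Given a strategy of the mean game, I can apply it in $M$ to the rounded moves of II. The resulting strategy is Borel. Theorem 1 then gives the "if" assertions. Together with Theorem 3 it also gives (4.1), since $44+1+6=51$.

Conversely, let $f$ approach $S$ in $M$, and let $\bar\omega_n'$ be the mean average computed from the rounded moves of both players. Put

$$W=\{(y_n)\in C^{\mathbb N}:\delta(y_n,S)\to0\}.$$

By Theorem 1, $(\bar\omega_n')\in W$ a.s. against every $g$. If $f$ approaches $S$ uniformly, Theorem 1 provides integers $N_k$ such that

$$\operatorname{Prob}\{\sup_{n\ge N_k}\delta(\bar\omega_n',S)>1/k\}\le2^{-k-1}\qquad\text{for all }g\text{ and }k\ge1 .$$

In that case let $W$ consist instead of the sequences with $\delta(y_n,S)\le1/k$ for all $k$ and all $n\ge N_k$. In both cases $W$ is Borel, and $(\bar\omega_n')\in W$ with positive probability against every $g$.

Consider the game of perfect information in which, at each stage, I names a point of $P_0$ and II then names a point of $Q_0$. Player I wins if the sequence of mean averages lies in $W$. By Martin's theorem [7], a game of perfect information with countable move sets and a Borel winning set is determined.

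Suppose that II has a winning strategy. In $M$ he can compute $p_n$ from $f$ and the past, round it, and reply as that strategy prescribes. This is a Borel strategy $g$ for which $(\bar\omega_n')\notin W$ surely, a contradiction. So I has a winning strategy. Applied to the rounded moves of II, it approaches $S$ in the mean game, and does so uniformly in the second case. □

COROLLARY 2. *Let $C$ satisfy (1.3), and let $M_1,M_2$ be matrices as in Section 1, with value functions $v_1\le v_2$. Then every set that is approachable (uniformly approachable) in $M_2$ is so in $M_1$.*

PROOF. Every B-set for $M_2$ is a B-set for $M_1$. □

In particular these classes depend only on $\bar M$, which extends Theorem 5 of [5].

**5. Examples.** The constructions in 5.1 and 5.2 prove the following.

THEOREM 5. (i) *Suppose that $C$ satisfies (1.3) and is not compact. There are a two-column matrix with nonrandom entries in $C$ and closed sets $S_1,S_2,S_3$ such that:*

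- *$S_1$ is uniformly approachable but contains no B-set;*
- *$S_2$ is approachable but not uniformly approachable;*
- *every $S_3^\varepsilon$ is approachable but $S_3$ is not.*

(ii) *Suppose that $C$ violates (1.3). There is a matrix of distributions on $C$ for which $\{0\}$ is a B-set but some ball about $0$ is not approachable.*

*Consequently, the statement "$S$ is approachable if and only if $\bar S$ contains a B-set" holds for all $S$ and all matrices of distributions on $C$ exactly when $C$ is compact.*

**5.1.** Let $C$ be as in (i). Choose linearly independent $b_1,b_2\in C$ and a closed complement $F$ of their span. Write $(u,w,z)$ for $ub_1+wb_2+z$ with $z\in F$. We may use the equivalent norm $|u|+|w|+\|z\|$.

The projection of $C$ on $F$ lies in a multiple of $C\cap F$, so $C\cap F$ is not totally bounded. Hence there are $\theta>0$ and $e_1,e_2,\ldots\in C\cap F$ with

$$\delta(e_{k+1},\operatorname{span}(e_1,\dots,e_k))\ge\theta\qquad(k\ge1).$$

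Put $R=\sup_k\|e_k\|$, and define a path by $\gamma(k+s)=(1-s)e_k+se_{k+1}$ for $0\le s\le1$. The distance from $\gamma(k+s)$ to $\operatorname{span}(e_1,\dots,e_{k-1})$ is at least $\max(s\theta,\theta-2Rs)$ for $k\ge2$. Therefore

$$\|\gamma(t)-\gamma(t')\|\ge\kappa:=\frac{\theta^2}{\theta+2R}\qquad\text{if }|t-t'|\ge2. \tag{5.1}$$

The columns of the game are $j=0,1$. Its rows are the vectors $z=e_k$ and $z=2e_{k+1}-e_k$, and its entries are $(j,0,z)$. These lie in $4C$; dividing all entries and targets by 4 at the end puts them in $C$. By Theorem 4 we may work in the mean game, where $\bar\omega_n=(u_n,0,z_n)$. We need three observations.

(A) If $z_n=e_k$, then $n$ plays of the row $2e_{k+1}-e_k$ carry the average along $\gamma$ to $z_{2n}=e_{k+1}$. During these stages $u_m\ge u_n/2$.

(B) There are constants $L,n_0$ with the following property. If $n\ge n_0$ and $\|z_m-\gamma(t_m)\|\le\kappa/4$ for $n\le m\le4n$, then $t_m\le t_n+L$ for these $m$.

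Indeed, for $m\le m'\le(1+\kappa/(24R))m$ we have $\|z_{m'}-z_m\|\le6R(m'-m)/m\le\kappa/4$. So $|t_{m'}-t_m|<2$ by (5.1). For large $n$, a bounded number of such steps leads from $n$ to any $m\le4n$.

(C) If $\|z_n-e_{k_n}\|\le\kappa/4$ for all large $n$, then $k_n$ is eventually constant. This is because $\|z_{n+1}-z_n\|\to0$, while distinct $e_k$ are at least $\theta\ge\kappa$ apart.

Let $r$ be any positive continuous function on $[1,\infty)$ that decreases to $0$. With $u$ ranging over $[0,1]$ and $t$ over $[1,\infty)$, define

$$\begin{aligned}
S_1&=\{(u,\ r(t),\ \gamma(t))\},\\
S_2&=\{(u,\ (u-\tfrac12)^+/t,\ \gamma(t)):\ t\text{ is an integer or }u\ge\tfrac14\},\\
S_3&=\{(u,\ 1/k,\ e_k):k=1,2,\dots\}.
\end{aligned}$$

These sets are closed by (5.1).

*The set $S_1$.* Playing $e_1$ once and then repeating (A) approaches $S_1$ uniformly. Yet $S_1$ is disjoint from the closed convex hull of the entries, so its sufficient subset in the sense of [5] is empty.

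On any play with $\delta(\bar\omega_n,S_1)\to0$, choose a point of $S_1$ within $2\delta(\bar\omega_n,S_1)$ of $\bar\omega_n$, and let $t_n$ be its parameter. By (B), $t_n=O(\log n)$. Hence $\delta(\bar\omega_n,S_1)\ge r(t_n)/2\ge r(n)/2$ for large $n$. So the best rate of approach can be arbitrarily slow. If we choose $r$ with $r(n)/\rho_n\to\infty$, Theorem 3 shows that $S_1$ contains no B-set.

*The set $S_2$.* Player I starts with $e_1$. When $z_n=e_k$, he plays the row $e_k$ until $u_n\ge\frac12$, and then passes to $e_{k+1}$ by (A). Thus $z_n=\gamma(t_n)$ with $t_n$ nondecreasing, and $u_n\ge\frac14$ whenever $t_n$ is not an integer. So

$$\delta(\bar\omega_n,S_2)\le(u_n-\tfrac12)^+/t_n .$$

Either $t_n\to\infty$ or eventually $u_n<\frac12$. Hence $S_2$ is approachable.

Suppose that some strategy gave $\delta(\bar\omega_n,S_2)<\varepsilon_n$ on all plays, with $\varepsilon_n\to0$. Against constant play of column 0 we have $u_n=0$. For large $n$, the points of $S_2$ within $\varepsilon_n$ of $\bar\omega_n$ then have integer parameter, and by (C) this is a fixed integer $k$.

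Let II change to column 1 after a large stage $n$, so that $u_{4n}=\frac34$. By (B), a point of $S_2$ within $\varepsilon_{4n}$ of $\bar\omega_{4n}$ has parameter at most $k+L$. Its second coordinate shows that

$$\varepsilon_{4n}\ge\frac{1/4-\varepsilon_{4n}}{k+L},$$

which is false for large $n$. Thus the trees in Theorem 2(a) cannot be replaced by the sequences of (b).

*The set $S_3$.* Constant play of $e_k$ stays within $1/k$ of $S_3$. If $\delta(\bar\omega_n,S_3)\to0$ on some play, then by (C) the approximating points of $S_3$ eventually have a fixed index $k$. Their distance from $\bar\omega_n$ is at least $1/k$, a contradiction.

**5.2.** This example uses the idea of the lower bound in [10]. Let $C$ be arbitrary. Take one row, and one column for each $d$ in a countable dense subset of $C\setminus\{0\}$. In column $d$ the payoff is $d$ or $-d$ with equal probabilities. Then $v\equiv0$, so $\{0\}$ is a B-set by Lemma 3(i).

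Player II observes the signs and can approximate every sum in (1.2). Hence $\sup_gE\|\bar Y_n\|\ge\rho_n$. For every $C$, the bound (4.1) is therefore optimal in the worst case over games, up to its numerical constant.

Suppose now that $\rho=\lim\rho_n>0$. Let II produce nearly extremal sums in consecutive blocks, each so long that the preceding stages are negligible. Then $\limsup E\|\bar Y_n\|\ge\rho$, and Fatou's lemma gives $E\limsup\|\bar Y_n\|\ge\rho$. So the ball of radius $\rho/2$ about $0$ is not approachable. This proves (ii) and, with Corollary 1 and Theorem 4, completes the proof of Theorem 5. □

The game whose payoffs are all zero has the same matrix of means. So when (1.3) fails, no criterion expressed through $v$, or even through $\bar M$, can be valid for all games.

**5.3.** Condition (1.3) is also needed in Theorem 2 itself, where payoffs are not random and the move sets are arbitrary. We use a game of regret type, as in [1]. Suppose that (1.3) fails. Choose $0\ne b\in C$ and a closed hyperplane $F$ complementary to it, and write $(w,z)=wb+z$. The number $a_n$ for $C$ is at most a constant times the sum of $\sqrt n$ and the corresponding number for $C\cap F$. So the ratios (1.2) for $C\cap F$ have a limit $\rho'>0$. Let

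$$P=\{\xi\in F^*:\|\xi\|\le1/a_1\},\qquad Q=C\cap F,\qquad\omega(\xi,d)=\tfrac12(\langle\xi,d\rangle,d),$$

and let $K=\{(w,z)\in C:\|z\|\le a_1w\}$.

For every $d$, some $\xi$ puts $\omega(\xi,d)$ in the convex set $K$. The sets $P,Q$ are convex, $P$ is weak\* compact, and every scalarization of $\omega$ is affine and continuous in each variable. Sion's minimax theorem [11] therefore allows the infimum and supremum in $v$ to be exchanged. By Lemma 3(i), $K$ is a B-set.

Let II play $\epsilon_nd_n$ in blocks as in 5.2, and write $\bar\omega_n=(w_n,z_n)$. Against any strategy of I we have $Ew_n=0$ and $\limsup E\|z_n\|\ge\rho'/2$. So some play has

$$\limsup_n\,(\|z_n\|-a_1w_n)\ge\rho'/2 .$$

The function $\|z\|-a_1w$ is Lipschitz and nonpositive on $K$. Hence $K^\varepsilon$ is not approachable for small $\varepsilon$.
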